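# Causal mediation analysis with cross-fitting: how many folds are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies when the double machine learning estimators of Farbmacher, Huber, Lafférs, Langen and Spindler give uniformly valid confidence intervals for the natural indirect effect. We consider a binary mediator and a bounded outcome. The plug-in models are correctly specified, unpenalized logit or homoskedastic linear regressions on $J$ terms, fitted separately by treatment and mediator state, with $J\to\infty$ and $J^3/n\to0$. With one $K$-fold split, the usual interval based on their first algorithm is uniformly valid if and only if $K\ge5$. With three folds, the worst-case coverage of a 95% interval tends to 90.5%. We derive the exact limit for any fixed numbers of folds and repeated splits. In saturated models, two folds repeated three times is the only scheme with asymptotically exact coverage everywhere. In the same models, their second algorithm needs seven folds if it uses one split, halves each training sample at random, and faces treatment probabilities as low as 0.1. For logit outcomes, we prove a sharp local minimax bound around a distribution without mediation, where three-fold cross-fitting has $33/8$ times the optimal variance. Finally, in a high-dimensional example with post-lasso, the test of no indirect effect has asymptotic size one for every fixed number of folds.

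## 1 Introduction

Mediation analysis asks how much of a treatment effect passes through an intermediate variable. Under selection on observables, Tchetgen Tchetgen and Shpitser (2012) derive the efficient scores of the required mean potential outcomes. Farbmacher et al. (2022), henceforth FHLLS, combine these scores with the double machine learning framework of Chernozhukov et al. (2018). Their normality results are stated for any fixed number of folds $K\ge2$. Their simulations and application use three folds and take standard errors from the sample variance of the estimated scores.

Those results concern mean potential outcomes, whose scores have variances bounded away from zero. The score of the indirect effect is a difference of two such scores. It vanishes when the treatment does not affect the mediator and the mediator does not affect the outcome. First-order theory therefore says nothing about coverage when both links are weak. This possibility matters when estimated indirect effects are close to zero, as in the application of FHLLS. One might expect it to be harmless, since the classical Sobel (1982) test is conservative when both links are absent.

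We determine how far the results of FHLLS extend to this region. First, for series learners with a growing number of terms, we obtain the exact worst-case asymptotic coverage. One split gives uniformly valid inference if and only if there are at least five folds. The failure with fewer folds occurs although the models are correct and all products of plug-in errors are $o_P(n^{-2/3})$. Second, we show in saturated models that the additional sample split in their second algorithm raises the threshold to six or seven folds, depending on overlap. Third, for logit outcomes, we give a local lower bound for all estimators and an interval that attains it. Fourth, we show by example that no fixed number of folds suffices once the learner selects among many covariates.

Several strands of work are related. Drton and Xiao (2016) study Wald tests at singular points, and Bei and Navjeevan (2026) construct uniformly valid procedures under first-order degeneracy, in both cases for finite-dimensional parameters. Fava (2025, 2026) shows that conventional cross-fitted intervals can undercover in nonregular problems, proves central limit theorems that account for cross-fold dependence, and estimates that dependence. Velez (2026) derives a second-order approximation under which more folds reduce bias and mean squared error. For the average treatment effect, the preprint arXiv:2612.39181 examines how errors in the usual variance estimator depend on $K$. Lahiry et al. (2026) analyze a different cross-fitted estimator in high-dimensional linear mediation models with nonvanishing signals. To our knowledge, the exact coverage formula and the fold thresholds below are new.

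Retaining both a linear and a quadratic term in the limit theory follows the small-bandwidth asymptotics of Cattaneo et al. (2014), where conventional standard errors also overcount the quadratic term. Our lower bounds use the mixture method of Ingster and Suslina (2003).

Section 2 defines the effect, and Section 3 states the assumptions. Section 4 gives the coverage results, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Definition of the indirect effect

We observe $n$ independent copies of $W=(Y,M,D,X)$, with outcome $Y\in[0,1]$, binary mediator $M$, binary treatment $D$ and covariates $X$. In potential outcome notation, the target is
$$\delta=E[Y(1,M(1))-Y(1,M(0))].$$
This is $\delta(1)$ in FHLLS. Results for $\delta(0)$ follow by relabeling the treatment.

## 3 Assumptions and identification

**Assumption 1 (selection on observables):** For all $d,d',m$, we have $\{Y(d',m),M(d)\}\perp D\mid X$ and $Y(d',m)\perp M\mid D=d,X$. Moreover, $\Pr(D=d,M=m\mid X)>0$.

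Estimation involves five regressions $m_j(X)=E[Y_j\mid I_j=1,X]$. Here $I_j$ selects a subsample, and $\pi_j(X)=E[I_j\mid X]$. We write $p=m_0$ for the propensity score.

| $j$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $Y_j$ | $D$ | $M$ | $M$ | $Y$ | $Y$ |
| $I_j$ | $1$ | $D$ | $1-D$ | $DM$ | $D(1-M)$ |
| $\pi_j$ | $1$ | $p$ | $1-p$ | $pm_1$ | $p(1-m_1)$ |

The two links of the indirect path are $a=m_1-m_2$ and $b=m_3-m_4$. Under Assumption 1, the mediation formula gives $\delta=E[a(X)b(X)]$. Put
$$e_j=I_j(Y_j-m_j)/\pi_j,\qquad e_a=e_1-e_2,\qquad e_b=e_3-e_4.$$
The efficient scores of $E[Y(1,M(1))]$ and $E[Y(1,M(0))]$ are
$$m_4+bm_j+be_j+m_je_3+(1-m_j)e_4 \tag{1}$$
for $j=1$ and $j=2$, respectively. Their difference is
$$\phi=ab+be_a+ae_b,\qquad E[\phi]=\delta,\qquad \sigma^2=\operatorname{Var}(\phi). \tag{2}$$

Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the $L^2(P)$ norm. Fix $\epsilon\in(0,1/4)$ and $C_0\ge1$.

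**Assumption 2 (plug-in models):**

(a) A known dictionary $z=z(X)\in\mathbb R^J$ has the constants in its span and satisfies $|z|\le C_0\sqrt J$. The eigenvalues of $E[zz']$ lie in $[1/C_0,C_0]$.

(b) For each $j$, $m_j=g_j(z'\beta_j)\in[\epsilon,1-\epsilon]$. The link $g_j$ is logistic for $j\le2$.

(c) One of two outcome specifications is fixed in advance. In the logit specification, $Y$ is binary and $g_3=g_4$ is logistic. In the linear specification, $g_3=g_4$ is the identity and $\operatorname{Var}(Y\mid D=1,M,X)$ is a constant of at least $\epsilon$.

(d) $J\to\infty$ and $J^3/n\to0$.

Let $\mathcal P_n$, assumed nonempty, be the set of all laws of $W$ satisfying (a)–(c). The model is *saturated* if $X$ takes $J$ values and $z$ is $\sqrt J$ times the vector of their indicators. Then (b) imposes no functional form, and the fits are cell means.

An interval is *uniformly valid* if
$$\liminf_n\ \inf_{P\in\mathcal P_n}P(\text{the interval contains }\delta)\ge1-\alpha,$$
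where $\alpha\in(0,1)$ is fixed.

## 4 Estimation with K-fold cross-fitting

We consider the first algorithm of FHLLS without trimming, estimating $E[Y\mid D=1,X]$ by the implied value $\hat m_4+\hat b\hat m_1$. We also allow the split to be repeated $R$ times. FHLLS use $K=3$ and $R=1$. For simplicity, $n$ is a multiple of $2K$. Fits that do not exist may be defined arbitrarily.

**Algorithm 1: Estimation of $\delta$ based on equation (2)**

1. Draw $R$ independent random partitions of the sample into $K$ equal folds.
2. For each fold, fit the five regressions on its complement, by logit maximum likelihood or least squares.
3. Evaluate (2) on the fold with these fits. This gives a score $\hat\phi_{ri}$ for observation $i$ in partition $r$.
4. Compute
$$\hat\delta_r=\frac1n\sum_i\hat\phi_{ri},\qquad \hat\delta=\frac1R\sum_r\hat\delta_r,\qquad \widehat{se}^2=\frac1{Rn^2}\sum_{r,i}(\hat\phi_{ri}-\hat\delta_r)^2.$$
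5. Report $CI=[\hat\delta\pm c_\alpha\widehat{se}]$, where $c_\alpha=\Phi^{-1}(1-\alpha/2)$.

Two second-order quantities govern this procedure. Let $v_j=\operatorname{Var}(Y_j\mid I_j=1,X)$ and
$$F_j=E[\pi_jv_jzz'],\qquad s_j=F_j^{-1/2}z\,\pi_je_j,\qquad t_j=F_j^{-1/2}z\,v_j.$$
In $\mathbb R^{4J}$, stack $s=(s_1,s_2,s_3,s_4)$, $t_a=(t_1,-t_2,0,0)$ and $t_b=(0,0,t_3,-t_4)$. Define
$$w=t_be_a+t_ae_b,\qquad H=E[t_at_b'+t_bt_a'],\qquad u=w-Hs,$$
$$\Lambda=\tfrac12\operatorname{tr}H^2,\qquad \Gamma=E|u|^2.$$
Here $\Lambda$ measures the noise in the product of the estimation errors of $a$ and $b$. The term $\Gamma$ measures the part of $w$ outside the span of the regression scores, and it is zero in saturated models. Finally, set
$$V_0=n\sigma^2+\Lambda+\Gamma,\qquad V_1=\frac{(2K-1)^2}{(K-1)^3}\Lambda+\frac{\Gamma}{K-1},\qquad V_{se}=n\sigma^2+\frac K{K-1}(2\Lambda+\Gamma).$$

**Theorem 1**
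Under Assumptions 1–2, fix $K\ge2$ and $R\ge1$. Along every sequence $P_n\in\mathcal P_n$, we have $\Lambda\asymp J$, $\Gamma=O(J)$, and
$$\frac{n(\hat\delta-\delta)}{\sqrt{V_0+V_1/R}}\to_d N(0,1),\qquad \frac{n^2\widehat{se}^2}{V_{se}}\to_P1.$$
Appendix A.2 contains the proof.

To see the mechanism, consider one covariate cell. Let $a_k,b_k$ be the estimates computed within fold $k$, with averages $\bar a,\bar b$. To second order, the cross-fitted estimate is
$$\bar a\bar b-\frac{2K-1}{(K-1)^2}\cdot\frac1K\sum_k(a_k-\bar a)(b_k-\bar b).$$
When both links are absent, the squared standard error counts the variance of the first term $2K/(K-1)$ times and omits the second term. Validity depends on which error is larger. Define
$$\lambda_{K,R}=\frac{K-1}{2K}+\frac{(2K-1)^2}{2RK(K-1)^2},\qquad R_K^*=\frac{(2K-1)^2}{(K-1)^2(K+1)}.$$

**Theorem 2**
Under Assumptions 1–2, the following statements hold for Algorithm 1 with fixed $K$ and $R$.

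(a) The worst-case coverage satisfies
$$\lim_n\ \inf_{P\in\mathcal P_n}P(\delta\in CI)=2\Phi\left(\frac{c_\alpha}{\sqrt{\max(1,\lambda_{K,R})}}\right)-1.$$
The limit is the same if the infimum is restricted to laws with $\delta=0$.

(b) The interval is uniformly valid if and only if $R\ge R_K^*$. For $R=1$, this holds if and only if $K\ge5$.

(c) If $R=1$ and $K\le4$, then $\limsup_nP_n(\delta\in CI)<1-\alpha$ along every sequence with $\|a\|^2+\|b\|^2=O(J/n)$.

(d) In saturated models, coverage tends to exactly $1-\alpha$ along every sequence if and only if $(K,R)=(2,3)$.

Appendix A.3 contains the proof. By part (c), undercoverage occurs whenever both links are of no larger order than the learners' estimation errors.

**Table 1: Asymptotic behavior of Algorithm 1**

| $K$ | $R$ | $\lambda_{K,R}$ | Worst-case coverage | Variance relative to bound |
|---|---|---|---|---|
| 2 | 1 | 5/2 | 78.5% | 10 |
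| 3 | 1 | 11/8 | 90.5% | 33/8 |
| 4 | 1 | 19/18 | 94.4% | 76/27 |
| 5 | 1 | 29/32 | 95% | 145/64 |
| 2 | 2 | 11/8 | 90.5% | 11/2 |
| 2 | 3 | 1 | 95% | 4 |
| 3 | 2 | 41/48 | 95% | 41/16 |

Note: Entries are analytical limits, with nominal coverage of 95%. The last column refers to the local bound in Theorem 4.

The second algorithm of FHLLS avoids the mediator density. It uses $p(M,X)=\Pr(D=1\mid M,X)$ and a nested regression, and it divides each training sample once more. We analyze it in saturated models, taking this division to be into random halves.

**Algorithm 2: Estimation of $\delta$ with a nested regression**

1. Draw one random partition into $K$ equal folds. Independently for each fold, split its complement into two random halves.
2. On the whole complement, compute cell estimates $\hat p(X)$, $\hat p(M,X)$ and $\hat\mu(X)$, the last being the mean of $Y$ among the treated.
3. On the first half, compute the cell means $\tilde\mu(M,X)$ of $Y$ among the treated. On the second half, compute the cell means $\tilde\omega(X)$ of $\tilde\mu(M,X)$ among the untreated.
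4. On the fold, evaluate
$$\hat\phi^*=\frac{D(Y-\hat\mu)}{\hat p(X)}+\hat\mu-\left[\frac{D(1-\hat p(M,X))(Y-\tilde\mu)}{\hat p(M,X)(1-\hat p(X))}+\frac{(1-D)(\tilde\mu-\tilde\omega)}{1-\hat p(X)}+\tilde\omega\right].$$
5. Form the estimate and interval as in Algorithm 1.

Without the halving, the two algorithms would coincide in saturated models.

**Theorem 3**
Under Assumptions 1–2 with a saturated model and fixed $K$, the interval of Algorithm 2 is uniformly valid if and only if either $K\ge7$, or $K=6$ and $(1-\epsilon)^2\le4/5$. For $\epsilon\le0.1$, seven folds are therefore necessary and sufficient.

Appendix A.4 contains the proof.

## 5 Lower bounds

We next ask how precise any method can be when the links are weak. For each $n$, fix a covariate law satisfying Assumption 2(a). Let $P^\circ$ be the law under which $D,M,Y$ are independent fair coins, independent of $X$. In the logit specification, let $\mathcal N_n$ contain the laws in $\mathcal P_n$ with this covariate law, with $p\equiv1/2$, and with $n|\beta_j|^2\le J^{3/4}$ for $j=1,\dots,4$.

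For $R\ge2$, define a modified standard error by
$$\hat S^2=\frac1{R-1}\sum_r(\hat\delta_r-\hat\delta)^2,\qquad \widetilde{se}^2=\max\{\widehat{se}^2-\hat S^2/R_K^*,\,0\}.$$

**Theorem 4**
Suppose Assumptions 1–2 hold with the logit specification.

(a) For any sequence of possibly randomized estimators $\tilde\delta$ and any $x>0$,
$$\limsup_n\ \inf_{P\in\mathcal N_n}P\left(n|\tilde\delta-\delta|\le x\sqrt{2J}\right)\le2\Phi(x)-1.$$

(b) For fixed $K,R$ and every sequence in $\mathcal N_n$, Algorithm 1 satisfies
$$\frac{n(\hat\delta-\delta)}{\sqrt{2J}}\to_dN\left(0,\ 1+\frac{(2K-1)^2}{R(K-1)^3}\right).$$

(c) For $K\le4$, there is a sequence $R(n)\to\infty$ such that $[\hat\delta\pm c_\alpha\widetilde{se}]$ is uniformly valid over $\mathcal P_n$ and $n\widetilde{se}/\sqrt{2J}\to_P1$ uniformly over $\mathcal N_n$.

Appendix A.5 contains the proof. Applied to midpoints, part (a) shows that no uniformly valid interval can have half-length at most $x\sqrt{2J}/n$, with $x<c_\alpha$ and probability tending to one uniformly on $\mathcal N_n$. Part (c) attains this limit. It does so by subtracting the dispersion across splits, whereas Chernozhukov et al. (2018) propose adding a dispersion term.

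The last result shows that Theorem 2 does not extend to covariate selection. Its example uses the observation of Glynn (2012) that the two links may operate in different subpopulations. The failure is of the kind that Leeb and Pötscher (2008) establish for sparse estimators.

Let $X$ be uniform on $\{-1,1\}^J$, where now only $J\to\infty$ and $(\log J)^2/n\to0$ are required. Put $S_a=(2D-1)(2M-1)$ and $S_b=D(2M-1)(2Y-1)$. For functions $a,b$ with values in $(-1,1)$, the density
$$(1+a(X)S_a)(1+b(X)S_b) \tag{3}$$
with respect to $P^\circ$ defines a randomized experiment with links $a$ and $b$.

Set $\gamma^2=\log J/(2n)$. Let $P^{(0)}$ have $a=b=\gamma$. For $1\le l\le J$, let $P^{(l)}$ have $a=\gamma(1+X_l)$ and $b=\gamma(1-X_l)$. Under $P^{(l)}$, the conditional indirect effect $ab$ is identically zero, and every regression is a logit with at most one covariate.

**Theorem 5**
In this example, every sequence of tests satisfies
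$$\max_{1\le l\le J}P^{(l)}(\text{reject})\ge P^{(0)}(\text{reject})-o(1).$$
Suppose Algorithm 1 is run with any learners that, under $P^{(0)}$, have $L^2$ errors $o_P(\gamma)$ and take values in $[\epsilon,1-\epsilon]$ with probability tending to one. Then, for all fixed $K$ and $R$,
$$\max_{1\le l\le J}P^{(l)}(0\notin CI)\to1.$$
These conditions hold for lasso and post-lasso with unpenalized intercepts and a penalty on the average loss of at least $C\sqrt{\log J/n}$, for a sufficiently large constant $C$.

Appendix A.6 contains the proof.

## 6 Conclusion

When both links of the indirect path are weak, the number of folds affects asymptotic coverage. For the series learners considered here, Algorithm 1 is uniformly valid with five folds and one split, with three folds and two splits, or with two folds and three splits. For logit outcomes, repeated splitting with a smaller standard error attains the local minimax bound.

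The positive results require correctly specified, unpenalized models in which both links vary over a growing number of terms. They do not cover fixed $J$, heteroskedastic least squares or trimming. With covariate selection, the usual interval can fail for every fixed number of folds.

# Appendix

## A Proofs

### A.1 Preliminaries

We work along an arbitrary sequence $P_n\in\mathcal P_n$, so the conclusions hold uniformly. Constants $c,C>0$ do not depend on $n$ or $P_n$. Write
$$\kappa=\frac1{K-1},\qquad \rho^2=n\sigma^2+J.$$
When $E$ or $\|\cdot\|$ is applied to a fitted function, the fit is held fixed. Sample means over fold $k$ and its complement are denoted by $\mathbb E_k$ and $\mathbb E_{-k}$.

**Moments.** Given $X$, the bounded variables $e_1,\dots,e_4$ are centered and uncorrelated, with variances $v_j/\pi_j\in[c,C]$. Hence $\sigma\asymp\|a\|+\|b\|$. Assumption 2(b) gives $|a|\asymp|z'(\beta_1-\beta_2)|$ and $|b|\asymp|z'(\beta_3-\beta_4)|$. Together with Assumption 2(a), this yields
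$$\|a\|_\infty+\|b\|_\infty+\|\phi-\delta\|_\infty\le C\sqrt J\,\sigma. \tag{A.1}$$

The same conditional moments give $E[ss']=I$, $E[e_as\mid X]=t_a$ and $E[e_bs\mid X]=t_b$. Consequently,
$$E[ws']=H,\qquad E[us']=0,\qquad E[ww']=H^2+E[uu'],\qquad E|w|^2=2\Lambda+\Gamma. \tag{A.2}$$
The eigenvalues of $F_j$ lie in $[c,C]$. Thus $E[ww']$, $H$ and $E[uu']$ have bounded operator norms, and $|s|,|w|,|u|\le C\sqrt J$. In particular, $\Lambda+\Gamma\le CJ$.

Since $t_a't_b=0$, we have $\operatorname{tr}H=0$. Furthermore,
$$\Lambda=\sum_{j=1,2}\sum_{l=3,4}\|E[t_jt_l']\|_F^2\ge cJ, \tag{A.3}$$
because all singular values of $E[t_jt_l']=F_j^{-1/2}E[v_jv_lzz']F_l^{-1/2}$ are at least $c$. It follows that $V_0\asymp V_{se}\asymp\rho^2$.

**Lemma 1.** Fit regression $j$ on a subsample of at least $cn$ observations, chosen independently of the data, with sample mean $\mathbb E_N$. The fit exists with probability tending to one, and
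$$\|\hat m_j-m_j\|=O_P(\sqrt{J/n}),\qquad \|\hat m_j-m_j\|_\infty=O_P(J/\sqrt n),$$
$$\|\hat m_j-m_j-t_j'\mathbb E_Ns_j\|=o_P(n^{-1/2}).$$

*Proof.* We have $g_j'(z'\beta_j)=v_j/\tau_j$, where $\tau_j$ is one for a logit and the error variance for a linear model. The concave criterion has gradient $\mathbb E_N[I_jz(Y_j-g_j(z'\beta))]$. At $\beta_j$, its norm is $O_P(\sqrt{J/n})$.

Because $E|z|^4\le CJ^2$, both $\mathbb E_N[zz']$ and the Hessian at $\beta_j$ are within $O_P(J/\sqrt n)$ of their means in Frobenius norm. On a ball $|\beta-\beta_j|\le L\sqrt{J/n}$ with $L$ fixed, the index changes by at most $CLJ/\sqrt n$. As $g_j'$ is Lipschitz, the negative Hessian is uniformly within $O_P(J/\sqrt n)$ of $F_j/\tau_j$ in operator norm on this ball.

By concavity, the ball contains a unique maximizer with probability arbitrarily close to one when $L$ is large. This gives the first two bounds. Expanding the first-order condition gives
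$$\hat\beta_j-\beta_j=\tau_jF_j^{-1/2}\mathbb E_Ns_j+O_P(J^{3/2}/n).$$
The Taylor remainder of $g_j$ also has $L^2$ norm $O_P(J^{3/2}/n)$, which is $o_P(n^{-1/2})$. ∎

Call a fitted function $\eta$ *negligible* if $E\eta=o_P(\rho/n)$ and $\|\eta\|=o_P(\rho/\sqrt n)$. If $\eta$ is fitted outside fold $k$, the conditional Chebyshev and Markov inequalities give
$$n\mathbb E_k\eta=o_P(\rho),\qquad n\mathbb E_k\eta^2=o_P(\rho^2). \tag{A.4}$$

**Lemma 2.** Let $h_k=\sqrt n\,\mathbb E_{-k}s$. The score used on fold $k$ satisfies, with $\eta_k$ negligible,
$$\hat\phi_k=\phi+\frac{h_k'w}{\sqrt n}-\frac{h_k'Hh_k}{2n}+\eta_k. \tag{A.5}$$

*Proof.* Write $\Delta_a=\hat a-a$, $\Delta_b=\hat b-b$ and $\Delta=\max_j|\hat m_j-m_j|$. Put $d_j=(\hat m_j+\hat e_j)-(m_j+e_j)$. Substituting $\hat e_a=e_a-\Delta_a+d_1-d_2$ and its analogue for $b$ into (2) gives the exact identity
$$\hat\phi_k=\phi+\Delta_be_a+\Delta_ae_b-\Delta_a\Delta_b+\hat b(d_1-d_2)+\hat a(d_3-d_4). \tag{A.6}$$
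With probability tending to one, the fits are bounded and the $\hat\pi_j$ are bounded away from zero. Then
$$|d_j|\le C\Delta,\qquad |E[d_j\mid X]|=|(\hat m_j-m_j)(1-\pi_j/\hat\pi_j)|\le C\Delta^2. \tag{A.7}$$

By Lemma 1, $\|\hat a\|+\|\hat b\|=O_P(\rho/\sqrt n)$, $\|\Delta\|_\infty=o_P(1)$ and $\|\Delta^2\|=o_P(n^{-1/2})$. Hence the last two terms of (A.6) are negligible.

Lemma 1 also shows that $\Delta_a$ and $\Delta_b$ equal $t_a'h_k/\sqrt n$ and $t_b'h_k/\sqrt n$ up to $o_P(n^{-1/2})$ in $L^2$. Thus $\Delta_be_a+\Delta_ae_b-h_k'w/\sqrt n$, which has mean zero, is negligible. Finally, $|h_k|=O_P(\sqrt J)$ gives
$$E[\Delta_a\Delta_b]=\frac{h_k'Hh_k}{2n}+o_P(\sqrt J/n).$$
Both $\|\Delta_a\Delta_b\|$ and $h_k'Hh_k/n$ are $o_P(n^{-1/2})$, so $\Delta_a\Delta_b-h_k'Hh_k/(2n)$ is negligible too. ∎

We use two facts about Gaussian approximation.

**(G1)** (Zhai, 2018, Theorem 1.1.) Let $\xi_1,\dots,\xi_N$ be i.i.d. centered vectors in $\mathbb R^d$ with covariance $\Sigma$ and $|\xi_i|\le B$. The Wasserstein-2 distance between $N^{-1/2}\sum_i\xi_i$ and the centered normal law with covariance $\Sigma$ is at most an absolute constant times $\sqrt d\,B(1+\log N)/\sqrt N$.

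**(G2)** Let $Q=l'Z+Z'AZ$, where $Z$ is a standard normal vector and $A$ is symmetric with zero trace and bounded operator norm. If $\operatorname{Var}Q\to\infty$, then $Q/\sqrt{\operatorname{Var}Q}\to_dN(0,1)$. Indeed, the cumulant of order $i\ge3$ is
$$2^{i-1}(i-1)!\operatorname{tr}A^i+2^{i-3}i!\,l'A^{i-2}l=O(\operatorname{Var}Q).$$

### A.2 Proof of Theorem 1

The orders of $\Lambda$ and $\Gamma$ were established above.

**Gaussian coupling.** Let $\xi=((\phi-\delta)/\sigma,s,u)$, with first coordinate zero if $\sigma=0$. By Section A.1, $|\xi|\le C\sqrt J$, and its covariance $\Sigma$ has bounded operator norm.

Intersecting the $R$ partitions gives $K^R$ blocks of sizes $nK^{-R}+O_P(\sqrt n)$. Apply (G1) to each block, conditionally on the partitions. On an enlarged probability space, the block sums of $\xi/\sqrt n$ equal independent $N(0,K^{-R}\Sigma)$ vectors up to a Euclidean error of
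$$O_P\big(J\log n/\sqrt n+\sqrt{J/n}\big)=o_P(1).$$

Let $G$ be the sum of all these Gaussian vectors. Define $N_{rk}$ so that $G+N_{rk}$ is $K$ times their sum over fold $k$ of partition $r$. In that partition,
$$\sqrt n\,\mathbb E_k\xi=G+N_{rk}+o_P(1),\qquad \sqrt n\,\mathbb E_{-k}\xi=G-\kappa N_{rk}+o_P(1). \tag{A.8}$$
Computing covariances shows that $G\sim N(0,\Sigma)$ is independent of the $N_{rk}$, that $\sum_kN_{rk}=0$, and that
$$\operatorname{Cov}(N_{rk},N_{r'k'})=1\{r=r'\}\,(K1\{k=k'\}-1)\Sigma.$$
An orthogonal change of basis in $k$ therefore gives
$$\frac1K\sum_kN_{rk}N_{rk}'=\sum_{i=1}^{K-1}Z_{ri}Z_{ri}',$$
with independent $Z_{ri}\sim N(0,\Sigma)$.

**The estimator.** Superscripts $\phi,s,u$ denote the components of these vectors. Average (A.5) over the folds, using $w=Hs+u$, (A.4) and (A.8). The Gaussian vectors have norms $O_P(\sqrt J)$, so the coupling errors contribute $o_P(\rho)$. Cross terms between $G$ and $N_{rk}$ sum to zero. We obtain
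$$n(\hat\delta_r-\delta)=Q_0+Q_r+o_P(\rho), \tag{A.9}$$
where
$$Q_0=\sqrt n\,\sigma G^\phi+\tfrac12(G^s)'HG^s+(G^s)'G^u,$$
$$Q_r=-\sum_{i=1}^{K-1}\left[\tfrac12(2\kappa+\kappa^2)(Z_{ri}^s)'HZ_{ri}^s+\kappa(Z_{ri}^s)'Z_{ri}^u\right].$$

By (A.2), the $s$ and $u$ components are independent. Since also $\operatorname{tr}H=0$, the variables $Q_0,\dots,Q_R$ are centered. They are independent, and the terms within each are uncorrelated. Therefore
$$\operatorname{Var}Q_0=V_0,\qquad \operatorname{Var}Q_r=(K-1)\big[(2\kappa+\kappa^2)^2\Lambda+\kappa^2\Gamma\big]=V_1.$$
Applying (G2) to $Q_0+R^{-1}\sum_{r=1}^RQ_r$ proves the normal limit.

**The standard error.** Put $U_k=\sqrt n(\phi-\delta)+h_k'w$. By (A.5) and (A.9), $\sqrt n(\hat\phi_k-\hat\delta_r)-U_k$ is $\sqrt n\eta_k$ plus a constant of order $O_P((J+\rho)/\sqrt n)$. Its empirical $L^2$ norm on the fold is thus $o_P(\rho)$.

We have $\|U_k\|=O_P(\rho)$ and, by (A.1), $\|U_k\|_\infty=O_P(\sqrt J\rho)$. The conditional variance of $\mathbb E_kU_k^2$ is therefore $O_P(J\rho^4/n)=o_P(\rho^4)$. Its conditional mean is
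$$n\sigma^2+2\sqrt n\,h_k'E[w(\phi-\delta)]+h_k'E[ww']h_k.$$
Since $|E[w(\phi-\delta)]|\le C\sigma$ and $h_k$ has covariance $(1+\kappa)I$, the middle term is $O_P(\rho)$. By (A.2) and (A.8), the last term is $(1+\kappa)(2\Lambda+\Gamma)+O_P(\sqrt J)$. Hence $\mathbb E_kU_k^2=V_{se}+o_P(\rho^2)$. Averaging over folds and partitions finishes the proof. ∎

### A.3 Proof of Theorem 2

By Theorem 1, coverage along any sequence equals
$$2\Phi(c_\alpha/\sqrt{\ell_n})-1+o(1),\qquad \ell_n=\frac{V_0+V_1/R}{V_{se}}.$$
The ratio $\ell_n$ is a weighted average of
$$1,\qquad\lambda_{K,R},\qquad\frac{K-1+1/R}{K}\le1,$$
with weights proportional to $n\sigma^2$, $2(1+\kappa)\Lambda$ and $(1+\kappa)\Gamma$. Thus $\ell_n\le\max(1,\lambda_{K,R})$.

The law $P^\circ$ belongs to $\mathcal P_n$ in both specifications and has $\delta=\sigma=0$. Its $v_j$ and $\pi_j$ are constant, so $w$ lies in the linear span of $s$. Then $\Gamma=0$ and $\ell_n=\lambda_{K,R}$. If we change $m_1$ to the constant $2/3$, then $\delta$ remains zero and $\sigma\ge c$, so $\ell_n\to1$. This proves (a).

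The inequality $\lambda_{K,R}\le1$ rearranges to $R\ge R_K^*$. The numbers $R_K^*=(2+\kappa)^2/(K+1)$ decrease in $K$. For $K=2,3,4,5$, they equal $3$, $25/16$, $49/45$ and $27/32$. This proves (b).

In (c), the first and third of the averaged values equal one, and $\lambda_{K,1}>1$. The weight on $\lambda_{K,1}$ is bounded away from zero because $\Lambda\asymp J$ and $n\sigma^2+\Gamma=O(J)$. Hence $\liminf_n\ell_n>1$.

In a saturated model, every function of $X$ times $e_j$, $1\le j\le4$, lies in the span of $s$, so $\Gamma=0$. Thus $\ell_n\to1$ along all sequences exactly when $R=R_K^*$. The only integer solution is $(2,3)$, proving (d). ∎

### A.4 Proof of Theorem 3

**Comparison of the scores.** Put $q_3=m_2$, $q_4=1-m_2$ and
$$\chi_3=e_2+q_3(1-I_3/\pi_3),\qquad \chi_4=-e_2+q_4(1-I_4/\pi_4).$$
These variables are centered given $X$. The score (1) with $j=2$ equals $\sum_{l=3,4}(q_lI_lY/\pi_l+m_l\chi_l)$, which is affine in $(m_3,m_4)$.

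Let superscripts $A$ and $B$ denote fits on the two halves of a training sample, and put $\zeta_j=\hat m_j^A-\hat m_j$. Cell frequencies satisfy Bayes' rule exactly. Moreover, $\hat\mu=\hat m_4+\hat b\hat m_1$ and $\tilde\omega=\hat m_4^A+\hat b^A\hat m_2^B$. Consequently,
$$\hat\phi_k^*=\hat\phi_k-\sum_{j=3,4}\zeta_j\hat\chi_j-\hat b^A(\hat m_2^B-\hat m_2)(1-I_2/\hat\pi_2). \tag{A.10}$$
The last term is negligible by the bounds used for the last terms of (A.6), since its final factor is bounded and has conditional mean $O(\Delta)$.

Define $\tilde h_k=\sqrt n(\mathbb E_A-\mathbb E_{-k})(s_3,s_4)$, with components $\tilde h_{k3},\tilde h_{k4}$, and $\tilde w=(t_3\chi_3,t_4\chi_4)$. Lemma 1 gives
$$\|\zeta_j-t_j'\tilde h_{kj}/\sqrt n\|=o_P(n^{-1/2}).$$

For a function $f$ of $(D,M,X)$, write $\bar f(x)=\mathbb E_{-k}[f1\{X=x\}]/\Pr(X=x)$. Let $\Theta(x)$ be the largest deviation of $\bar f(x)$ from $E[f\mid X=x]$ over the four indicators $f=1\{D=d,M=m\}$. Then $\|\Theta\|=O_P(\sqrt{J/n})$.

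The function $\hat\chi_j$ sums to zero over the training observations in each covariate cell, and $|\hat\chi_j-\chi_j|\le C\Delta$. Hence
$$|E[\hat\chi_j\mid X]+\bar\chi_j|\le C\Theta\Delta.$$
The right side has norm $o_P(n^{-1/2})$. Also, $|\bar\chi_j|\le C\Theta$ and $E[t_j\bar\chi_j]=\mathbb E_{-k}[t_j\chi_j]$. It follows that
$$E\sum_j\zeta_j\hat\chi_j=-\frac{\tilde h_k'\mathbb E_{-k}\tilde w}{\sqrt n}+o_P(\sqrt J/n),\qquad \Big\|\sum_j\zeta_j\hat\chi_j-\frac{\tilde h_k'\tilde w}{\sqrt n}\Big\|=o_P(n^{-1/2}).$$
The displayed mean is $O_P(J/n)$. Up to a negligible function, (A.10) therefore becomes
$$\hat\phi_k^*=\hat\phi_k-\tilde h_k'(\tilde w-\mathbb E_{-k}\tilde w)/\sqrt n. \tag{A.11}$$

**Limit distribution.** Append $\tilde w$ to $\xi$, which preserves the bounds in Section A.2. Refine each fold by the $K-1$ halvings in which it takes part. The resulting blocks have sizes $n/(K2^{K-1})+O_P(\sqrt n)$.

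In the Gaussian coupling, the halving contrasts are orthogonal to each other and to the fold indicators. The $\tilde h_k$ may thus be replaced by independent $N(0,(1+\kappa)I)$ vectors, independent of $G$ and the $N_{1k}$. By (A.11), the expansion (A.9) gains the term
$$-\frac{1+\kappa}K\sum_k\tilde h_k'N_{1k}^{\tilde w}.$$
This term is centered and uncorrelated with $Q_0+Q_1$. Its variance is $(1+\kappa)^2\Xi$, where $\Xi=E|\tilde w|^2=O(J)$. Fact (G2) again gives normality.

In the calculation of the standard error, replace $U_k$ by $U_k-\tilde h_k'\tilde w$. The new cross terms are $O_P(\rho)$, so $V_{se}$ increases by $(1+\kappa)\Xi$. Since $\Gamma=0$, the scaled variance of the estimator exceeds its estimate, to leading order, by
$$\mathcal D=(\kappa^3+4\kappa^2+2\kappa-1)\Lambda+\kappa(1+\kappa)\Xi.$$
Both are of order $\rho^2$. Uniform validity is thus equivalent to $\limsup_n\mathcal D/\rho^2\le0$ along every sequence.

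**The sign of $\mathcal D$.** If $n\sigma^2/J\to\infty$, then $\mathcal D/\rho^2\to0$. Passing to subsequences, we may assume $n\sigma^2=O(J)$. By (A.1), $a$ and $b$ then tend to zero uniformly, and so does $v_3-v_4$. In the saturated model,
$$\Lambda=\sum_x\left(\frac{v_1}{\pi_1}+\frac{v_2}{\pi_2}\right)\left(\frac{v_3}{\pi_3}+\frac{v_4}{\pi_4}\right),\qquad \Xi=\sum_x\sum_{j=3,4}\frac{v_j}{\pi_j}\left[\frac{v_2}{\pi_2}+q_j^2\left(\frac1{\pi_j}-1\right)\right].$$
At $m_1=m_2$ and $v_3=v_4$, the contribution of cell $x$ to $\Lambda$ is $\Lambda_x=v_3/(p^2(1-p))$. Its contribution to $\Xi$ is $(1+(1-p)^2)\Lambda_x$. Hence
$$\mathcal D=\sum_x\Lambda_x\Big[\kappa^3+5\kappa^2+3\kappa-1+\kappa(1+\kappa)(1-p(x))^2\Big]+o(J).$$

The bracket is largest at $p=\epsilon$. This value is attained with $\sigma=0$ by taking $p\equiv\epsilon$ and letting $M,Y$ be independent fair coins. Uniform validity therefore holds exactly when the bracket at $p=\epsilon$ is nonpositive.

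The bracket increases in $\kappa$. It is at least $5/64$ for $K=5$, equals $(30(1-\epsilon)^2-24)/125$ for $K=6$, and is at most $-35/216$ for $K=7$. ∎

### A.5 Proof of Theorem 4

**Part (a).** Fix $T>0$, and put $\bar z=E[zz']^{-1/2}z$ and $\nu^2=T/\sqrt J$. For $y_a,y_b\in\{-\nu,\nu\}^J$, consider the law (3) with
$$a=\tanh(\bar z'y_a/\sqrt n),\qquad b=\tanh(\sqrt2\,\bar z'y_b/\sqrt n).$$
Its regressions are logits with $n|\beta_j|^2\le CT\sqrt J$, so it belongs to $\mathcal N_n$ for large $n$. Expanding $\tanh$ gives $n\delta=\sqrt2\,y_a'y_b+O(J^2/n)$.

For $|\theta|\le T$, draw the $J$ coordinate pairs independently, with symmetric signs whose correlation is $\theta/T$. Under this prior, $y_a'y_b$ has mean $\theta\sqrt J$ and variance at most $T^2$. Hence
$$n\delta/\sqrt{2J}\to\theta\quad\text{in prior probability}. \tag{A.12}$$

Under $P^\circ$, the vector $(\bar zS_a,\sqrt2\,\bar zS_b)$ is centered with identity covariance. By (G1), its normalized sample sum is within $O_P(J\log n/\sqrt n)$ of a standard normal vector $(A,B)$.

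For $S\in\{-1,0,1\}$, we have $\log(1+S\tanh t)=St-S^2t^2/2+O(t^4)$. The matrices $n^{-1}\sum_i\bar z_i\bar z_i'$ and $2n^{-1}\sum_iD_i\bar z_i\bar z_i'$ equal $I+O_P(J/\sqrt n)$ in operator norm. Uniformly in $y_a,y_b$, the sample log likelihood ratio is therefore
$$y_a'A+y_b'B-J\nu^2+O_P\left(\frac{J^{5/4}\log n+J^{3/2}}{\sqrt n}+\frac{J^2}n\right).$$
The remainder is $o_P(1)$. Averaging over the prior gives the mixture likelihood ratio
$$L_\theta=e^{o_P(1)}\prod_{l=1}^Je^{-\nu^2}\cosh(\nu A_l)\cosh(\nu B_l)\left[1+\frac\theta T\tanh(\nu A_l)\tanh(\nu B_l)\right].$$

Expand the logarithm, using $\log\cosh t=t^2/2-t^4/12+O(t^6)$. The error from replacing each product of hyperbolic tangents by $\nu^2A_lB_l$ is centered with variance $O(\nu^8)$. The law of large numbers then gives
$$\log L_\theta=\frac T{2\sqrt J}\sum_l(A_l^2+B_l^2-2)-\frac{T^2}2+\frac\theta{\sqrt J}\sum_lA_lB_l-\frac{\theta^2}2+o_P(1).$$
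By the central limit theorem, on an enlarged space there are independent standard normal variables $Z_0,Z_1$ such that $L_\theta-L_\theta^*\to_P0$, where
$$L_\theta^*=\exp(TZ_0-T^2/2+\theta Z_1-\theta^2/2).$$
Both ratios have mean one, and the law of $L_\theta^*$ does not depend on $n$. Thus $E|L_\theta-L_\theta^*|=2E(L_\theta^*-L_\theta)_+\to0$.

Write $\tilde\theta=n\tilde\delta/\sqrt{2J}$, let $\varphi$ be the standard normal density, and take $x'>x$. Whatever the value of $\tilde\theta$,
$$\int_{-T}^T1\{|\tilde\theta-\theta|\le x'\}e^{\theta Z_1-\theta^2/2}\,d\theta\le\frac{\min\{2\Phi(x')-1,\ \Phi(T-|Z_1|)\}}{\varphi(Z_1)}.$$
Multiply by $e^{TZ_0-T^2/2}/(2T)$ and take expectations. Since $2\int_0^\infty\Phi(-t)\,dt<1$, dominated convergence gives
$$\limsup_n\frac1{2T}\int_{-T}^TE\big[L_\theta1\{|\tilde\theta-\theta|\le x'\}\big]d\theta\le2\Phi(x')-1+\frac1{2T}.$$
By (A.12), this also bounds the quantity in (a). Let $T\to\infty$ and $x'\downarrow x$.

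**Part (b).** On $\mathcal N_n$, we have $n\sigma^2=O(J^{3/4})$, and all $m_j$ tend to $1/2$ uniformly. Thus $v_j\to1/4$ and $\pi_j\to\pi_j^\circ$, where $(\pi_1^\circ,\dots,\pi_4^\circ)=(1/2,1/2,1/4,1/4)$. In operator norm,
$$E[t_jt_l']=\frac{I}{4\sqrt{\pi_j^\circ\pi_l^\circ}}+o(1).$$
By (A.3), $\Lambda=2J+o(J)$. Similarly, $E|w|^2=E[|t_b|^2e_a^2+|t_a|^2e_b^2]=4J+o(J)$, so $\Gamma=o(J)$ by (A.2). Theorem 1 now gives the claim.

**Part (c).** For $K\le4$, we have $R_K^*>1$, and hence
$$\tilde V:=V_{se}-V_1/R_K^*=n\sigma^2+\Lambda+\frac{K-1/R_K^*}{K-1}\Gamma\ge V_0\ge V_1/9.$$
Fix $R\ge2$. By (A.9), $n\hat S$ equals the sample standard deviation of $Q_1,\dots,Q_R$ up to $o_P(\rho)$. By (G2), their sample variance divided by $V_1$ converges in law to $\chi^2_{R-1}/(R-1)$. Chebyshev's inequality and Theorem 1 yield
$$\limsup_n\sup_{P\in\mathcal P_n}P\big(|n^2\widetilde{se}^2/\tilde V-1|>R^{-1/4}\big)\le CR^{-1/2},$$
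$$\limsup_n\sup_{P\in\mathcal P_n}\sup_x\left|P\big(n(\hat\delta-\delta)\le x\sqrt{V_0}\big)-\Phi(x)\right|\le C/R,$$
with $C$ independent of $R$.

Choose increasing integers $n_R$ beyond which both bounds hold with $2C$ in place of $C$, and put $R(n)=\max\{R:n_R\le n\}$. Uniform validity follows from $\tilde V\ge V_0$. On $\mathcal N_n$, the proof of (b) gives $\tilde V=2J+o(J)$. ∎

### A.6 Proof of Theorem 5

Put $A=\gamma S_a/(1+\gamma S_a)$ and $B=\gamma S_b/(1+\gamma S_b)$. For one observation,
$$L_l:=\frac{dP^{(l)}}{dP^{(0)}}=(1+X_lA)(1-X_lB)=1-AB+X_l(A-B).$$
Under $P^{(0)}$, $X$ is independent of $(A,B)$. We have $E[AB]=0$, $EA^2=\gamma^2/(1-\gamma^2)$ and $EB^2=EA^2/2$. Therefore
$$E[L_lL_{l'}]=1+\tfrac32\gamma^2\,1\{l=l'\}+O(\gamma^4).$$
The likelihood ratio of the equal mixture of the $J$ sample laws thus has second moment at most
$$e^{O(n\gamma^4)}\left(1+J^{-1}e^{3n\gamma^2/2}\right)=e^{o(1)}(1+J^{-1/4})\to1.$$
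The total variation distance between this mixture and the sample law under $P^{(0)}$ tends to zero. This proves the first assertion.

Now run Algorithm 1 under $P^{(0)}$, where $\delta=\gamma^2$. Relations (A.6) and (A.7) hold for any fits with values in $[\epsilon,1-\epsilon]$. They give $E\hat\phi_k=\gamma^2+O(\|\Delta\|^2)=\gamma^2(1+o_P(1))$. By (2), $\|\hat\phi_k\|\le C(\|\hat a\|+\|\hat b\|)=O_P(\gamma)$. Hence
$$\hat\delta=\gamma^2(1+o_P(1))+O_P(\gamma/\sqrt n),\qquad \widehat{se}=O_P(\gamma/\sqrt n).$$
Since $\sqrt n\gamma\to\infty$, the interval excludes zero with probability tending to one. The first assertion transfers this conclusion to the null laws.

Finally, consider lasso under $P^{(0)}$. At the intercept-only fit, each slope derivative of the loss is an average of bounded residuals multiplied by independent random signs. Hoeffding's inequality and a union bound place all $J$ derivatives strictly below $C\sqrt{\log J/n}$ in absolute value, with probability tending to one. The optimality conditions then imply that no covariate is selected. Both lasso and post-lasso return subsample means, whose errors are $O_P(n^{-1/2})=o_P(\gamma)$. ∎
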